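# Optimal Rates of Parabolic Approximation for Generic Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parabolic relaxations for Mixed-Integer Nonlinear Programming (MINLP) replace a constraint function by a maximum of quadratic functions without bivariate terms, each of which underestimates it on an entire box. For a smooth function of $n$ variables, $O(\varepsilon^{-n/2})$ such paraboloids achieve accuracy $\varepsilon$. This is also the order that tangent planes achieve for a convex function. We ask whether the free quadratic coefficients improve this order for functions without special structure. They do not in one variable, but they do in every higher dimension. In two variables, a generic function requires either $\Theta(\varepsilon^{-1})$ or $\Theta(\varepsilon^{-3/4})$ paraboloids, and both cases occur on open sets of functions. We determine the smallest exponent that holds on an open set for $n\le 11$ and for all sufficiently large $n$. In the latter case, it equals $n/2-k/4$, where $k$ is the largest integer with $k(k+1)(k+5)\le 6n$.

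**Key words.** mixed-integer nonlinear programming, quadratic approximation, convergence rates, sublevel sets

## 1. Introduction

Let a MINLP problem contain the constraint

$$
f(x)\le y,\qquad x\in\mathcal D, \tag{1}
$$

where $\mathcal D\subset\mathbb R^n$ is a full-dimensional compact box and $f$ is smooth, but possibly non-convex. Göß, Burlacu, and Martin [9] relax (1) to inequalities $p^l(x)\le y$, $l=1,\dots,K$. Each $p^l$ is a *paraboloid*, i.e., a function of the form $\sum_i\alpha_ix_i^2+\sum_i\beta_ix_i+\gamma$. For an accuracy $\varepsilon>0$ and all $x\in\mathcal D$, they require

$$
\max_l p^l(x)\ge f(x)-\varepsilon \tag{C1}
$$

and

$$
\max_l p^l(x)\le f(x). \tag{C2}
$$

The size of the relaxation is governed by the smallest possible number of paraboloids, which we denote by $K(f,\varepsilon)$.

If $f$ is convex, tangent planes already provide such a relaxation. For a positive definite Hessian, their optimal number has order $\varepsilon^{-n/2}$, see Gruber [10].

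If $f$ is not convex, one can first add a diagonal quadratic term, as in $\alpha$-branch-and-bound [1]. This leads to paraboloids with a common Hessian. Gaubert, McEneaney, and Qu [7] determine their optimal number asymptotically when the shifted function is strongly convex, and the order is again $\varepsilon^{-n/2}$. Pirani [12] relates cutting-plane counts to the rank of a fixed quadratic term.

Individual Hessians offer more freedom. Strahl et al. [13] exploit it to tighten single quadratic underestimators. For complete approximations of Lipschitz functions, there are the constructions of Bunin [4] in the separable case and the general bound $O(\varepsilon^{-n})$ of [9]. Göß [8] gives a fast method for differentiable functions of one variable.

These works leave open whether the additional freedom changes the *order* of convergence. Special functions do not settle this question: if $f$ is itself a paraboloid, then $K=1$, but an arbitrarily small perturbation destroys this property. We therefore study

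$$
\lambda_n:=\inf\bigl\{\lambda \bigm| K(f,\varepsilon)=O(\varepsilon^{-\lambda})\text{ for all } f \text{ in some non-empty open subset of }\mathcal C^\infty(\mathcal D)\bigr\}.
$$

Coordinate-wise affine maps preserve paraboloids, so $\lambda_n$ does not depend on the box.

Section 2 constructs open sets of functions with improved rates, and Section 3 provides the lower bounds. Section 4 describes all generic rates in one and two variables. Remaining questions are collected in Section 5.

### 1.1. Contribution

Define

$$
N(k):=\frac{k(k+1)(k+5)}6,\qquad \kappa_n:=\max\{k\in\mathbb Z_{\ge0}\mid N(k)\le n\}.
$$

We show that $\lambda_n<n/2$ for every $n\ge2$ and that

$$
\lambda_n=\frac n2-\frac{\kappa_n}4=\frac n2-\frac{(6n)^{1/3}}4+O(1)
$$

for all sufficiently large $n$. In low dimensions, we obtain the following values.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | $7,\dots,11$ |
|---|---|---|---|---|---|---|---|
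| $\lambda_n$ | $1/2$ | $3/4$ | $5/4$ | $5/3$ | $13/6$ | $21/8$ | $(n-1)/2$ |

In the finitely many remaining dimensions, we determine the saving $n/2-\lambda_n$ up to a factor of two. All lower bounds hold on an open dense set of functions and allow arbitrarily large coefficients. For $n=2$, we also prove that $3/4$ and $1$ are the only generic exponents.

The improvement comes from paraboloids that touch $f$ to fourth or higher order in some directions. Our analysis of such contact borrows from three sources. Counting how far the diagonal of a matrix can lower its rank goes back to Ledermann [11]. The degenerate minima in generic families with few parameters, and their volume exponents, were classified by Vasil'ev [15], see also [2]. The savings in the table are the singularity indices of the first minima in that classification. Finally, the rescaling in Lemma 3.2 adapts the decomposition of non-negative functions by Fefferman and Phong [6].

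We add a construction that realizes degenerate contact at every point of a box with globally valid paraboloids. We also prove volume estimates in arbitrary corank that are uniform over all valid paraboloids.

### 1.2. Notation

We write $|\cdot|$ for the Euclidean norm and $[n]:=\{1,\dots,n\}$. Spaces of smooth functions carry the topology of uniform convergence of each derivative on compact sets. A property is *generic* if it holds on an open dense set. Rates refer to $\varepsilon\to0$, and the constants in $O$, $\gtrsim$, and $\asymp$ may depend on $f$ and $\mathcal D$. A paraboloid is *valid* if it underestimates $f$ on $\mathcal D$.

Let $\mathcal J_k^r$ be the space of polynomials in $k$ variables whose terms have degrees $2,\dots,r$. In particular, $\dim\mathcal J_k^3=N(k)$. The space $\mathbb R^0$ has volume one. We use that semialgebraic maps and closures do not increase the dimension of a semialgebraic set [3].

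## 2. Upper Bounds – Degenerate Contact

The paraboloids tangent to $f$ at $t$ are

$$
p_{t,\alpha}(x):=f(t)+\nabla f(t)^{\mathsf T}(x-t)+\sum_{i=1}^n\alpha_i(x_i-t_i)^2,\qquad\alpha\in\mathbb R^n.
$$

If $M$ bounds the norm of the Hessian of $f$, the choice $\alpha_i=-M/2$ gives

$$
0\le f(x)-p_{t,\alpha}(x)\le M|x-t|^2. \tag{2}
$$

Hence, $K(f,\varepsilon)=O(\varepsilon^{-n/2})$ for every smooth $f$. To improve on this, we choose $\alpha$ such that the error has a singular Hessian at $t$.

### 2.1. Covering the Domain

Each direction of quartic growth saves $1/4$ in the exponent, as long as the directions vary slowly.

**Lemma 2.1.** *Let $T\subseteq\mathcal D$ have diameter at most $\delta\le1$. For $t\in T$, let $p_t$ be a paraboloid and $A_t\in\mathbb R^{(n-k)\times n}$. Assume that $\|A_t\|\le1$, $\|A_t-A_{t'}\|\le\delta$, and*

$$
f(x)-p_t(x)\le M\bigl(|A_t(x-t)|^2+|x-t|^4\bigr) \tag{3}
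$$

*for all $x,t,t'\in T$. Then $O(\delta^{k-n})$ of the $p_t$ satisfy (C1) on $T$ with accuracy $5M\delta^4$, where the implied constant depends only on $n$.*

*In particular, if (3) holds for all $x,t\in\mathcal D$ with valid $p_t$ and any Lipschitz map $t\mapsto A_t$, then $K(f,\varepsilon)=O(\varepsilon^{-n/2+k/4})$.*

*Proof.* Fix one of the matrices and call it $A$. Choose a maximal set $T'\subseteq T$ such that $|A(t-t')|>\delta^2$ for distinct $t,t'\in T'$. Since $A(T)\subset\mathbb R^{n-k}$ has diameter at most $\delta$, we have $|T'|=O(\delta^{k-n})$. For each $x\in T$, some $t\in T'$ satisfies $|A(x-t)|\le\delta^2$ and thus $|A_t(x-t)|\le2\delta^2$. Now (3) gives the first claim.

For the second one, scale the matrices such that their norms and their Lipschitz constant are at most one, and enlarge $M$ accordingly. Then divide $\mathcal D$ into $O(\delta^{-n})$ sets of diameter at most $\delta=(\varepsilon/(5M))^{1/4}$. ∎

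For instance, take $f(x)=x_1^2x_2^2$ on any box and define $p_t$ by

$$
f(x)-p_t(x)=(t_2x_1+t_1x_2-2t_1t_2)^2+(x_1x_2-t_1t_2)^2.
$$

The multiples of $x_1x_2$ cancel, so $p_t$ is a valid paraboloid. Inequality (3) holds with $A_t=(t_2,t_1)$, and therefore $K(f,\varepsilon)=O(\varepsilon^{-3/4})$.

### 2.2. Existence & Stability

This example rests on an algebraic identity. The next theorem shows that the same rate, and better ones in relation to $n/2$, can persist under all small perturbations.

**Theorem 2.2 (Existence).** *Let $k\ge1$ and $d\ge2$ satisfy $\dim\mathcal J_k^{2d-1}\le n$, and set*

$$
\lambda:=\frac{n-k}2+\frac k{2d}.
$$

*Then $K(f,\varepsilon)=O(\varepsilon^{-\lambda}\log(1/\varepsilon))$ on a non-empty open subset of $\mathcal C^\infty(\mathcal D)$. For $d=2$, the logarithm can be omitted.*

*Proof.* We start with a model function. Every monomial of degree at least two in $u\in\mathbb R^k$ is a difference of two squares of polynomials without constant term. Such squares, truncated after degree $2d-1$, therefore span $\mathcal J:=\mathcal J_k^{2d-1}$. Extend the independent family $u_1^2,\dots,u_k^2$ to a spanning one. This yields polynomials $\psi_1,\dots,\psi_n$ without constant term, with $\psi_i=u_i$ for $i\le k$, whose truncated squares span $\mathcal J$. Introduce global coordinates $(u,w)$ on $\mathbb R^n$ and a function $f_0$ by

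$$
u=(x_1,\dots,x_k),\qquad w=(x_i-\psi_i(u))_{i>k},\qquad f_0=|w|^2+|u|^{2d}.
$$

Next, let $(f,t,\alpha)\in\mathcal C^\infty(\mathbb R^n)\times\mathbb R^n\times\mathbb R^n$ be close to $(f_0,0,0)$. Then $h:=f-p_{t,\alpha}$ is close to $f_0$. On $B:=\{|u|\le1,\ |w|\le1\}$, it is strongly convex in $w$ and has a smooth interior minimizer $\omega(u)$. The function $\bar h(u):=h(u,\omega(u))$ is close to $|u|^{2d}$ in $\mathcal C^{2d}$. Since $t$ is a critical point of $h$ with value zero, we have $\omega(u(t))=w(t)$, and both $\bar h$ and its gradient vanish at $u(t)$.

Let $\Phi\in\mathcal J$ be the Taylor polynomial of degree $2d-1$ of $\bar h$ at $u(t)$. By implicit differentiation, $\Phi$ is a smooth function of $\alpha$, $t$, and the derivatives of $f$ at $t$ up to order $2d$. At $(f_0,0,0)$, we have $\Phi=0$ and, because $\nabla_wh$ vanishes at the minimizer,

$$
\frac{\partial\bar h}{\partial\alpha_i}(u)=-x_i^2\big|_{w=0}=-\psi_i(u)^2.
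$$

Thus, $\partial\Phi/\partial\alpha$ is surjective. The finite-dimensional implicit function theorem provides a solution $\alpha$ of $\Phi=0$ that depends smoothly on the other arguments. Denote the resulting paraboloid and minimizer by $p_t$ and $\omega_t$.

All derivatives of $\bar h$ of order below $2d$ now vanish at $u(t)$. Those of order $2d$ are uniformly close to the constant derivatives of $|u|^{2d}$. Taylor's theorem and strong convexity give

$$
f(x)-p_t(x)\asymp|w-\omega_t(u)|^2+|u-u(t)|^{2d},\qquad x\in B. \tag{4}
$$

This holds for all $f$ in an open neighborhood of $f_0$ and all $t$ in a fixed cube $\mathcal D'\subset B$ around the origin. Take $\mathcal D$ to be a smaller concentric cube. By (4), every $p_t$ is valid. By the open mapping theorem, the restrictions of these functions $f$ form an open subset of $\mathcal C^\infty(\mathcal D)$.

It remains to select few of the $p_t$. The smooth map

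$$
\Psi(x,t):=\bigl(u(x)-u(t),\ w(x)-\omega_t(u(x))\bigr)
$$

vanishes for $x=t$. Its second component is thus $A_t(x-t)+O(|x-t|^2)$ with $A_t$ smooth in $t$. For $d=2$, estimate (4) implies (3), and Lemma 2.1 finishes the proof.

For general $d$, observe that $\partial_t\Psi=-\partial_x\Psi$ is invertible for $x=t$. By the inverse function theorem and (4),

$$
\operatorname{vol}\{t\in\mathcal D'\mid f(x)-p_t(x)\le\varepsilon/2\}\gtrsim\varepsilon^\lambda
$$

uniformly in $x\in\mathcal D$. The functions $f-p_t$ have a common Lipschitz constant, so it suffices to achieve accuracy $\varepsilon/2$ on a grid of $O(\varepsilon^{-n})$ points. By the union bound, $O(\varepsilon^{-\lambda}\log(1/\varepsilon))$ independent uniform samples $t\in\mathcal D'$ do so with positive probability. ∎

## 3. Lower Bounds – Sublevel Sets

By (C1), the sets $\{f-p^l\le\varepsilon\}$ cover $\mathcal D$, so we aim to bound their volumes. The paraboloids may depend on $\varepsilon$, and it is not enough to examine each minimum separately. For example, the sublevel sets of $|u|^4$ in $\mathbb R^3$ have volume of order $\varepsilon^{3/4}$. For the nearby function $(|u|^2-r^2)^2$ with fixed $r>0$, the order is $\varepsilon^{1/2}$. Such failures of semicontinuity are known from Varchenko [14].

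### 3.1. Stable Exponents

Let $g$ be smooth and non-negative near $0\in\mathbb R^m$. We say that $g$ has the *stable exponent* $\mu$ if the following holds for every sufficiently small open neighborhood $\Omega$ of $0$. There are a neighborhood $U\subseteq\Omega$ of $0$ and a constant $C$ such that

$$
\operatorname{vol}\{x\in U\mid h(x)\le\varepsilon\}\le C\varepsilon^\mu,\qquad 0<\varepsilon\le1,
$$

for all non-negative $h$ in some neighborhood of $g$ in $\mathcal C^\infty(\Omega)$. Zero is always a stable exponent, and so is every number below a stable exponent. If $g(0)>0$, every number is one.

Suppose that $g(0)=0$ and that the Hessian at $0$ has rank $a$ and corank $j=m-a$. Split the coordinates into $u\in\mathbb R^j$ and $w\in\mathbb R^a$ such that $\nabla_w^2g(0)$ is positive definite. Let $\omega(u)$ be the local minimizer of $g(u,\cdot)$ near $0$. We call $\bar g(u):=g(u,\omega(u))$ a *reduction* of $g$.

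**Lemma 3.1.** *In this situation, the following statements hold.*

*(a) We have $\bar g=\bar P+O(|u|^5)$ with a quartic form $\bar P$. If $u$ is used to parameterize the kernel $W$ of the Hessian, then*

$$
\bar P=g_4|_W-\sum_{i=1}^aq_i^2,
$$

*where $g_4$ is the quartic Taylor term of $g$ and the $q_i$ are quadratic forms.*

*(b) If $\bar g$ has the stable exponent $\mu$, then $g$ has the stable exponent $\mu+a/2$.*

*(c) Every stable exponent of the restriction of $g$ to a linear subspace is one of $g$.*

*Proof.* See Appendix A.1. ∎

After a reduction, the Hessian is zero. Rescaling leads back to functions with a non-zero Hessian, which can be reduced again.

**Lemma 3.2.** *Let $g=P+O(|u|^5)$ be smooth and non-negative near $0\in\mathbb R^j$, where the quartic form $P$ is not invariant under translations along any line. Let $\mu\ne j/4$ be a stable exponent of every non-negative polynomial $G$ with*

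$$
\deg(G-P)\le3,\qquad G(0)=0,\qquad\nabla^2G(0)\ne0.
$$

*Then $g$ has the stable exponent $\min\{\mu,j/4\}$.*

*Proof.* See Appendix A.2. ∎

Alternating the two lemmata yields a criterion that involves only $P$. We call $(a,s)$ a *degeneration* of $P$ if there are a subspace $W\subseteq\mathbb R^j$ of codimension $a$, a subspace $S\subseteq W$ of dimension $s$, and quadratic forms $q_1,\dots,q_a$ on $W$ such that

$$
P|_W-\sum_{i=1}^aq_i^2\quad\text{is invariant under translations by }S.
$$

The pair $(0,0)$ is always a degeneration, and we call it *trivial*. Let $e(P)\ge0$ be the maximum of $s-a$ over all degenerations.

**Lemma 3.3.** *Let $g=P+O(|u|^5)$ be smooth and non-negative near $0\in\mathbb R^j$, where $P$ is a quartic form. Every $\mu<(j-e(P))/4$ is a stable exponent of $g$. If all non-trivial degenerations satisfy $s<a$, then so is $j/4$.*

*Proof.* See Appendix A.3. ∎

### 3.2. Contact & Genericity

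Fix an interior point of $\mathcal D$ and translate it to the origin. For $J\subseteq[n]$, let $f_J$ be the restriction of $f$ to the coordinate subspace $\mathbb R^J$. A *contact function* at this point is a difference $g=f_J-p$, with a paraboloid $p$ on $\mathbb R^J$, such that $g(0)=0$ and $g\ge0$ on $\mathcal D\cap\mathbb R^J$. Proper subsets $J$ account for paraboloids whose other quadratic coefficients tend to $-\infty$.

**Lemma 3.4.** *Let $\sigma\ge0$. If every contact function $f_J-p$ at the chosen point has the stable exponent $|J|/2-\sigma$, then $K(f,\varepsilon)\gtrsim\varepsilon^{-n/2+\sigma}$.*

*Proof.* See Appendix A.4. ∎

The $n$ quadratic coefficients cannot generically satisfy more than $n$ conditions. The following lemma makes this precise.

**Lemma 3.5.** *Let $\Sigma\subset\mathcal J_j^r$ be semialgebraic of codimension greater than $n$. For generic $f$, no contact function of corank $j$ at the chosen point has a reduction whose Taylor polynomial of degree $r$ belongs to $\Sigma$.*

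*Proof.* See Appendix A.5. ∎

### 3.3. The Optimal Exponent

We can now match the rates from Section 2.

**Theorem 3.6 (Optimality).** *For every $n$,*

$$
\frac n2-\frac{\kappa_n}2\le\lambda_n\le\frac n2-\frac{\kappa_n}4.
$$

*Moreover,*

$$
\lambda_n=
\begin{cases}
\dfrac{n-1}2+\dfrac1{2\lfloor n/2\rfloor+2},&\text{if }n\le6,\\[2ex]
\dfrac n2-\dfrac{\kappa_n}4,&\text{if }7\le n\le11\text{ or }\kappa_n\ge200.
\end{cases}
$$

*If $n\le6$ or $\kappa_n\ge200$, then $K(f,\varepsilon)\gtrsim\varepsilon^{-\lambda_n}$ for generic $f$. If $n\le3$ or $\kappa_n\ge200$, then $K(f,\varepsilon)\asymp\varepsilon^{-\lambda_n}$ on a non-empty open set.*

*Proof.* Write $\kappa=\kappa_n$. The upper bound for $n=1$ follows from (2). For $n\ge2$, apply Theorem 2.2 with $(k,d)=(\kappa,2)$. For $2\le n\le6$, apply it also with $(k,d)=(1,\lfloor n/2\rfloor+1)$.

We prove the lower bounds for generic $f$. This suffices because an open dense set meets every non-empty open set. By Lemmata 3.1(b) and 3.4, we obtain $K(f,\varepsilon)\gtrsim\varepsilon^{-n/2+\sigma}$ once we show that

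$$
\text{every reduction of a contact function of corank }j\text{ has the stable exponent }j/2-\sigma. \tag{5}
$$

Lemma 3.5, applied to $\{0\}\subset\mathcal J_j^3$ for each $j>\kappa$, shows that generically only coranks $j\le\kappa$ occur. Hence, (5) holds with $\sigma=\kappa/2$, which gives the general lower bound. We improve it in three cases, each of which uses Lemma 3.5 finitely many times.

*Case $n\le6$.* Here, $j\le1$, and only $j=1$ needs attention. Exclude $\{0\}\subset\mathcal J_1^{n+2}$, which has codimension $n+1$. A reduction then vanishes to some order $r\le n+2$. This order is even, so $r\le2d$ with $d=\lfloor n/2\rfloor+1$.

The one-dimensional sublevel estimate [5] states that $|h^{(r)}|\ge b>0$ on an interval implies $\operatorname{vol}\{|h|\le\varepsilon\}\le C_r(\varepsilon/b)^{1/r}$ on that interval. Thus, $1/(2d)$ is a stable exponent, and (5) holds with $\sigma=1/2-1/(2d)$.

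*Case $7\le n\le11$.* We show (5) for every $\sigma>1/2$, for which only $j=2$ needs attention. Let $P$ be the quartic term of a reduction. Since $a+s\le2$, the inequality $e(P)>0$ requires a degeneration with $a=0$ and $s\ge1$. In suitable linear coordinates, $P=bu_1^4$.

Non-negativity on $u_1=0$ then forces the coefficient of $u_2^5$ to vanish. Non-negativity on $u_1=\pm u_2^{3/2}$, $u_2>0$, does the same for $u_1u_2^4$. The Taylor polynomial of degree five therefore has the form $b\ell^4+\ell^2R$ with a linear form $\ell$ of norm one and a cubic form $R$. These polynomials form a set of dimension at most $6$ in the $18$-dimensional space $\mathcal J_2^5$, and Lemma 3.5 excludes them. Hence, $e(P)=0$, and Lemma 3.3 provides every stable exponent below $1/2$.

*Case $\kappa\ge200$.* Let $j\le\kappa$, let $(a,s)\ne(0,0)$, and put $m=j-a$. Let $\Sigma\subset\mathcal J_j^4$ be the semialgebraic set of quartic forms with the degeneration $(a,s)$. Their restrictions to $W$ are described by the choice of $W$, of $S$, of the $q_i$, and of a quartic form on $W/S$. These choices have

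$$
am,\qquad s(m-s),\qquad a\binom{m+1}2,\qquad\binom{m-s+3}4
$$

parameters, respectively. The extension from $W$ to $\mathbb R^j$ has $\binom{j+3}4-\binom{m+3}4$ parameters. Consequently,

$$
\operatorname{codim}\Sigma\ge N(j)+\binom{m+3}4-\binom{m-s+3}4-\frac{am(m+3)}2-s(m-s). \tag{6}
$$

Suppose that $m+s\ge\kappa$. Then $s\ge\kappa-j+a$, and in particular $s\ge1$. From $s\le m$, we also get $m\ge\kappa/2$. Since $\binom{x+3}4/x$ is increasing for $x>0$,

$$
\binom{m+3}4-\binom{m-s+3}4\ge\frac sm\binom{m+3}4\ge\frac{s\kappa^3}{192}.
$$

Set $\Delta:=N(\kappa+1)-N(\kappa)=(\kappa+1)(\kappa+4)/2$. We have $m(m+3)/2\le\Delta$ and $N(j)\ge N(\kappa+1)-(\kappa+1-j)\Delta$. Together with $\kappa+1-j+a\le2s$, inequality (6) becomes

$$
\operatorname{codim}\Sigma\ge N(\kappa+1)+s\Bigl(\frac{\kappa^3}{192}-\kappa^2-6\kappa-4\Bigr)\ge N(\kappa+1)>n.
$$

By Lemma 3.5, for generic $f$ every non-trivial degeneration of the quartic term $P$ of a reduction thus satisfies

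$$
s-a\le\kappa-1-j.
$$

If $j=\kappa$, Lemma 3.3 gives the stable exponent $\kappa/4$. If $j<\kappa$, then $e(P)\le\kappa-1-j$, and the lemma gives every exponent below $j/2-(\kappa-1)/4$. In both cases, (5) holds with $\sigma=\kappa/4$. ∎

**Remark 3.7.** In high dimensions, omitting bivariate terms worsens the best exponent. If they are admitted, the derivatives of $\Phi$ in the proof of Theorem 2.2 include all truncated products $-\psi_i\psi_l$. These span $\mathcal J_k^3$ once the $\psi_i$ include all monomials of degree one and two. The same proof then yields the exponent $n/2-k/4$ on an open set whenever $k(k+3)/2\le n$. This saving has order $n^{1/2}$, whereas the best one for paraboloids has order $n^{1/3}$.

## 4. Rates in One & Two Variables

We first record when no improvement is possible. If all contact functions at some interior point have a positive definite Hessian, then Lemma 3.1(b), Lemma 3.4, and (2) give

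$$
K(f,\varepsilon)\asymp\varepsilon^{-n/2}. \tag{7}
$$

For $n=1$, this applies at any point with $f'''\ne0$. Hence, *every* smooth univariate function other than a polynomial of degree at most two requires $\Theta(\varepsilon^{-1/2})$ parabolas. This includes the test functions $\sin$, $\exp$, and $x^3$ of [9].

For any $n$, statement (7) also holds for all $f$ close to $-|x|^4$ on $[-1,1]^n$. Indeed, evaluating a contact function at the origin on the unit vectors forces $\alpha_i\le-1/2$, while $\nabla^2f(0)$ is close to zero. Thus, the exponent $n/2$ occurs on an open set in every dimension.

In two variables, nothing lies generically between the two extremes.

**Theorem 4.1 (Dichotomy).** *Let $n=2$. For generic $f$, either $K(f,\varepsilon)\asymp\varepsilon^{-1}$ or $K(f,\varepsilon)\asymp\varepsilon^{-3/4}$. Each alternative holds on a non-empty open set.*

*Proof.* The last claim follows from Theorem 3.6 and the preceding example. For the first one, put $v_\phi=(\cos\phi,\sin\phi)$ and

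$$
F(t,\phi):=D^3f(t)[v_\phi,v_\phi,v_\phi],\qquad(t,\phi)\in\mathcal D\times\mathbb R/2\pi\mathbb Z.
$$

We assume that each of $F$, $\partial_1^3f$, and $\partial_2^3f$ has a non-zero gradient at all of its zeros. This condition is open by compactness. It is dense by parametric transversality, applied to the addition of cubic forms to $f$. By Theorem 3.6, we may also assume $K(f,\varepsilon)\gtrsim\varepsilon^{-3/4}$.

Let $T$ be the dense set of interior points at which $\partial_1^3f$ and $\partial_2^3f$ are non-zero. At such points, all contact functions with $|J|=1$ have a positive second derivative. If, at some $t\in T$, all those with $|J|=2$ have a positive definite Hessian, then (7) applies.

Otherwise, every $t\in T$ admits a valid paraboloid $p_t$ with $p_t(t)=f(t)$ and a vector $v_{\phi_t}$ in the kernel of $\nabla^2(f-p_t)(t)$. Non-negativity implies $F(t,\phi_t)=0$, and thus $\tau_t:=|\sin\phi_t\cos\phi_t|>0$.

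With $A_t=(-\sin\phi_t,\cos\phi_t)$, the Hessian equals $\eta_tA_t^{\mathsf T}A_t$ for some $\eta_t\ge0$. Its off-diagonal entry is that of $f$, so $\eta_t\tau_t=|\partial_1\partial_2f(t)|$. The cubic Taylor term is divisible by $A_t(x-t)$, and all derivatives of order at least three are those of $f$. Therefore,

$$
f(x)-p_t(x)\le\frac C{\tau_t}\bigl(|A_t(x-t)|^2+|x-t|^4\bigr) \tag{8}
$$

with $C$ independent of $t$.

The zero set $Z$ of $F$ is a compact subset of a smooth surface. At its points with $\sin\phi\cos\phi=0$, we have $\nabla_tF\ne0$, so $\phi$ can serve as one of two local coordinates on the surface. It follows that, for $0<\delta\le\tau\le1$,

$$
Z\cap\{|\sin\phi\cos\phi|\le2\tau\}\quad\text{is covered by }O(\tau\delta^{-2})\text{ sets of diameter at most }\delta. \tag{9}
$$

First, take $\tau=\varepsilon^{1/4}$ and $\delta=\varepsilon^{1/2}$. By (9), $O(\varepsilon^{-3/4})$ paraboloids of type (2) achieve accuracy $O(\varepsilon)$ at all $t\in T$ with $\tau_t\le\varepsilon^{1/4}$.

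Next, for each $\tau=2^i\varepsilon^{1/4}\le1$, $i\ge0$, consider the points with $\tau<\tau_t\le2\tau$ and take $\delta=(\tau\varepsilon)^{1/4}\le\tau$. Group these points according to the set from (9) that contains $(t,\phi_t)$. By (8) and Lemma 2.1, each group requires $O(\delta^{-1})$ paraboloids for accuracy $O(\delta^4/\tau)=O(\varepsilon)$. Together, these are

$$
O(\tau\delta^{-3})=O(\tau^{1/4}\varepsilon^{-3/4})
$$

paraboloids, and the geometric sum over $i$ is $O(\varepsilon^{-3/4})$. The accuracy extends from $T$ to $\mathcal D$ by continuity. Scaling $\varepsilon$ by a constant completes the proof. ∎

## 5. Conclusion & Future Work

Individual quadratic coefficients can improve the order of a global one-sided approximation in a way that survives perturbations of the constraint function. This happens exactly in dimensions $n\ge2$, so it cannot be observed in experiments with univariate functions.

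Our threshold $\kappa_n\ge200$, i.e., $n\ge1\,373\,500$, comes from a coarse dimension count. Between $n=12$ and this threshold, we have only the two-sided bound of Theorem 3.6. The values for $n=4,5,6$ show that the formula for large $n$ does have exceptions, and it would be interesting to list all of them. We also leave open which intermediate exponents occur on open sets for $n\ge3$.

On the computational side, the proof of Theorem 4.1 identifies the promising paraboloids at a point of the plane. They correspond to the at most three directions in which the cubic Taylor term vanishes. Testing these candidates for validity could be a starting point for lookup tables of bivariate functions.

## Appendix A. Proofs of the Lemmata from Section 3

### A.1. Proof of Lemma 3.1

An invertible linear substitution that keeps $u$ fixed does not change $\bar g$. We may thus assume that the quadratic term of $g$ is $|w|^2$, so that $W=\{w=0\}$. Write the cubic term as

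$$
R(u)+2\sum_{i=1}^aw_iq_i(u)+\text{terms at least quadratic in }w.
$$

The equation $\nabla_wg=0$ gives $\omega_i(u)=-q_i(u)+O(|u|^3)$. Hence,

$$
\bar g(u)=R(u)+g_4(u,0)-\sum_{i=1}^aq_i(u)^2+O(|u|^5).
$$

Since $\bar g\ge0$, the cubic form $R$ vanishes. This proves (a).

If $h\ge0$ is close to $g$, it is uniformly strongly convex in $w$ on a fixed neighborhood of $0$. By the implicit function theorem, its minimizer $\omega_h(u)$ and minimal value $\bar h(u)\ge0$ depend continuously on $h$ in $\mathcal C^\infty$. Near $0$, the inequality $h(u,w)\le\varepsilon$ implies

$$
\bar h(u)\le\varepsilon\qquad\text{and}\qquad|w-\omega_h(u)|\le C\sqrt\varepsilon.
$$

Fubini's theorem gives (b).

For (c), restrict $h$ to small parallel translates of the subspace. These restrictions are non-negative and close to the restriction of $g$. The volume estimate holds uniformly on them and can be integrated. ∎

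### A.2. Proof of Lemma 3.2

For a non-negative $h$ close to $g$ and $x$ close to $0$, define

$$
\rho(x):=\max_{0\le i\le3}|D^ih(x)|^{1/(4-i)}.
$$

If $\rho(x)>0$, let $h_x(z):=\rho(x)^{-4}h(x+\rho(x)z)$. We claim that there are $\theta,C>0$, a ball $U$ around $0$, and a neighborhood of $g$ such that

$$
\operatorname{vol}\{|z|\le\theta\mid h_x(z)\le\eta\}\le C\eta^\mu \tag{10}
$$

for all non-negative $h$ in that neighborhood, all $x\in U$ with $\rho(x)>0$, and all $0<\eta\le1$.

Otherwise, there are $h^\nu\to g$ and $x^\nu\to0$ that violate (10) with $\theta=1/\nu$ and $C=\nu$. The corresponding scales $\rho$ tend to zero. Each rescaled function satisfies $\max_{i\le3}|D^ih_x(0)|=1$. Its fourth derivatives tend to those of $P$, and all higher ones tend to zero, locally uniformly on $\mathbb R^j$. A subsequence therefore converges, with all derivatives, to a non-negative polynomial $G$ such that

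$$
\deg(G-P)\le3\qquad\text{and}\qquad\max_{i\le3}|D^iG(0)|=1.
$$

If both $G(0)$ and $\nabla^2G(0)$ were zero, non-negativity would force the first and third derivatives to vanish as well. Thus, either $G(0)>0$ or the assumption of the lemma applies. In both cases, $G$ has the stable exponent $\mu$. This contradicts the choice of the sequence and proves (10).

Since $P$ has no direction of invariance, the linear map $v\mapsto D^4P[v,\cdot,\cdot,\cdot]$ is injective. After shrinking $U$ and the neighborhood of $g$, we have $\rho\le1$ on $U$ and

$$
|D^3h(x)-D^3h(x')|\ge b|x-x'|,\qquad x,x'\in U,
$$

with a fixed $b>0$. Hence, $X_r:=\{x\in U\mid\rho(x)\le r\}$ has diameter at most $2r/b$.

In particular, $X_{2r}\setminus X_r$ is covered by a bounded number of balls of radius $\theta r$ centered in that set. For $r\ge\varepsilon^{1/4}$, estimate (10) bounds the volume of $\{h\le\varepsilon\}$ in each ball by $O(r^{j-4\mu}\varepsilon^\mu)$. The set $X_{\varepsilon^{1/4}}$ has volume $O(\varepsilon^{j/4})$. Altogether,

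$$
\operatorname{vol}\{x\in U\mid h(x)\le\varepsilon\}\le C'\varepsilon^{j/4}+C'\varepsilon^\mu\sum_{\substack{r=2^i\varepsilon^{1/4}\le1\\ i\ge0}}r^{j-4\mu}.
$$

The right-hand side is $O(\varepsilon^\mu)$ if $\mu<j/4$ and $O(\varepsilon^{j/4})$ if $\mu>j/4$, uniformly in $h$. ∎

### A.3. Proof of Lemma 3.3

We use induction on $j$. The case $j=0$ is immediate.

Suppose first that $P$ is invariant along a line. The second claim is then vacuous. Let $P'$ be the restriction of $P$ to a complementary hyperplane. Adding the line to $W$ and $S$ turns a degeneration $(a,s)$ of $P'$ into a degeneration $(a,s+1)$ of $P$. Hence,

$$
j-1-e(P')\ge j-e(P),
$$

and the first claim follows from the induction hypothesis and Lemma 3.1(c).

Now suppose that there is no such line. Let $e^*\le e(P)$ be the maximum of $s-a$ over the degenerations with $a\ge1$. Take a polynomial $G$ as in Lemma 3.2, whose Hessian has rank $a\ge1$ and kernel $W$. By Lemma 3.1(a), its reduction has the quartic term

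$$
\bar P=P|_W-\sum_{i=1}^aq_i^2.
$$

Every degeneration $(a',s)$ of $\bar P$ yields the degeneration $(a+a',s)$ of $P$. Therefore, $e(\bar P)\le e^*+a$. By induction and Lemma 3.1(b), the polynomial $G$ has every stable exponent below

$$
\frac a2+\frac{(j-a)-(e^*+a)}4=\frac{j-e^*}4.
$$

Lemma 3.2 can thus be applied with any $\mu<(j-e(P))/4$, which proves the first claim. Under the assumption of the second claim, $e^*\le-1$. We may then take $\mu>j/4$ and obtain the stable exponent $j/4$. ∎

### A.4. Proof of Lemma 3.4

Put $\lambda=n/2-\sigma$. It suffices to find $r,C>0$ such that

$$
\operatorname{vol}\{|x|\le r\mid f(x)-p(x)\le\varepsilon\}\le C\varepsilon^\lambda
$$

for all valid $p$ and all $\varepsilon\le r$, because $K(f,\varepsilon)$ such sets cover the ball of radius $r$. Assume that this fails. Then there are valid $p^\nu$ and $\varepsilon_\nu\le1/\nu$ such that

$$
E_\nu:=\{|x|\le1/\nu\mid f(x)-p^\nu(x)\le\varepsilon_\nu\}
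$$

has volume greater than $\nu\varepsilon_\nu^\lambda$. Choose $x^\nu\in E_\nu$ and write

$$
p^\nu(x)=p^\nu(x^\nu)+\sum_{i=1}^n\bigl(\alpha_i^\nu(x_i-x_i^\nu)^2+\beta_i^\nu(x_i-x_i^\nu)\bigr).
$$

Validity on the coordinate lines through $x^\nu$ gives constants $C_0,s_0>0$ with

$$
\alpha_i^\nu s^2+|\beta_i^\nu|s\le C_0,\qquad0\le s\le s_0,
$$

for all large $\nu$. In particular, the $\alpha_i^\nu$ are bounded from above. Pass to a subsequence such that $\alpha_i^\nu$ converges for $i\in J$ and tends to $-\infty$ for $i\in I:=[n]\setminus J$. For $i\in J$, the $\beta_i^\nu$ are bounded, and we may assume that they converge. For $i\in I$, we have

$$
|\beta_i^\nu|/|\alpha_i^\nu|\le s+C_0/(s|\alpha_i^\nu|)
$$

for every $s\in(0,s_0]$, so this ratio tends to zero. Completing the squares yields

$$
p^\nu(x)=\tilde p^\nu(x_J)-\sum_{i\in I}M_i^\nu(x_i-c_i^\nu)^2,\qquad M_i^\nu\to\infty,\quad c^\nu\to0.
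$$

Since $p^\nu(x^\nu)\le\tilde p^\nu(x^\nu_J)\le f(x_J^\nu,c^\nu)$, the middle term tends to $f(0)$. Thus, $\tilde p^\nu$ converges to a paraboloid $\tilde p$ with $\tilde p(0)=f(0)$. Taking limits in $\tilde p^\nu(x_J)\le f(x_J,c^\nu)$ shows that $g:=f_J-\tilde p$ is a contact function.

For large $\nu$, the function $f-p^\nu$ is strongly convex in $x_I$. Its minimizer $\xi^\nu(x_J)$ solves

$$
\xi_i=c_i^\nu-\frac{\partial_if(x_J,\xi)}{2M_i^\nu},\qquad i\in I.
$$

Apply the implicit function theorem with the parameters $c_i^\nu$ and $1/M_i^\nu$. It shows that $\xi^\nu\to0$ in $\mathcal C^\infty$ on a fixed neighborhood of $0\in\mathbb R^J$. The minimal values

$$
h^\nu(x_J)=f(x_J,\xi^\nu)+\sum_{i\in I}\frac{\partial_if(x_J,\xi^\nu)^2}{4M_i^\nu}-\tilde p^\nu(x_J)
$$

are therefore non-negative and converge to $g$ in $\mathcal C^\infty$. Moreover, for large $\nu$,

$$
f(x)-p^\nu(x)\ge h^\nu(x_J)+|x_I-\xi^\nu(x_J)|^2.
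$$

By Fubini's theorem and the stable exponent of $g$,

$$
\operatorname{vol}E_\nu=O\bigl(\varepsilon_\nu^{|I|/2+|J|/2-\sigma}\bigr)=O(\varepsilon_\nu^\lambda),
$$

which is a contradiction. ∎

### A.5. Proof of Lemma 3.5

There are finitely many sets $J$ and splittings of their coordinates into $(u,w)$ with $u\in\mathbb R^j$. It suffices to treat one of them.

Let $\mathcal O\subseteq\mathcal J_{|J|}^{r+1}$ be the open set of polynomials $g$ for which $\nabla_w^2g(0)$ is positive definite. For $g\in\mathcal O$, let $\pi(g)\in\mathcal J_j^r$ be the Taylor polynomial of $g(u,\omega(u))$, where $\omega$ is the local solution of $\nabla_wg=0$. Implicit differentiation shows that $\pi$ is a rational map, and that it computes the Taylor polynomial of the reduction of any smooth function from the terms up to degree $r+1$.

Adding a function of $u$ does not change $\omega$. Hence,

$$
\pi(g+\varphi)=\pi(g)+\varphi,\qquad\varphi\in\mathcal J_j^r.
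$$

Replacing the $\mathcal J_j^r$-component of $g$ by $\pi(g)$ is therefore a semialgebraic bijection of $\mathcal O$. It follows that $\pi^{-1}(\Sigma)$ has codimension greater than $n$.

Now add to $\pi^{-1}(\Sigma)$ all diagonal quadratic forms, which form a space of dimension $|J|\le n$. The resulting set has positive codimension, so its closure $\mathcal B$ is nowhere dense. If a contact function $f_J-p$ has a reduction as in the statement, then the terms of degrees $2,\dots,r+1$ of $f_J$ belong to $\mathcal B$.

The map that sends $f$ to these terms is a continuous linear surjection onto a finite-dimensional space. The preimage of the complement of $\mathcal B$ is thus open and dense. ∎
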